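# A Critical Stepsize for Discounted Exponential-Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-timescale algorithm for discounted exponential utility learns a Bellman-compatible surrogate of that criterion, and Naskar et al. (2026) proved $\widetilde{\mathcal O}(1/\sqrt n)$ rates for it under vanishing stepsizes. We ask what the synchronous algorithm learns when its stepsize $\alpha$ is held constant, and how large $\alpha$ may be. For a fixed policy, the Polyak–Ruppert average converges to a limit that moves monotonically from the surrogate, as $\alpha\to0$, to the original exponential-utility criterion, at $\alpha=1$. For long horizons and spread-out transitions, we compute this limit to leading order and find a phase transition. The algorithm learns the surrogate up to an explicit critical stepsize $\alpha_c$. Above $\alpha_c$ it underestimates risk by an amount proportional to the horizon. The critical stepsize is also the fastest one: from an optimistic start, it is slower than exact value iteration by the factor $1/\alpha_c$, and no schedule improves this factor. For every MDP, we also obtain a $\widetilde{\mathcal O}(1/\sqrt n)$ rate whose constant is polynomial in the risk parameter, the horizon and the inverse of the smallest transition probability.

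## 1 Introduction

Exponential utility is a standard way to make a sequential decision maker averse to rare, large losses. Under discounting it has two versions. The *direct* criterion applies the utility to the discounted return, and its Bellman equation changes the risk parameter at every stage (Chung and Sobel 1987). The *surrogate* of Porteus (1975) freezes that parameter and is the fixed point of a single operator. The two can rank policies differently.

Thoppe et al. (2026) proposed a one-timescale algorithm for the surrogate, and Naskar et al. (2026) gave its finite-time analysis. To make their rate parameter-free, the latter enlarge the stepsize and average the iterates. How far can the stepsize be enlarged? Synchronous risk-neutral policy evaluation is linear, so its average is correct for every constant stepsize in $(0,1]$. We show that under exponential utility the stepsize acts as a second risk parameter and has a sharp critical value. Our contributions are the following.

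1. **Interpolation.** On every MDP, the iterates have a stationary law that is monotone in $\alpha$. For a fixed policy, its mean joins the surrogate to the direct criterion. We bound its error without any dependence on the number of states.

2. **Phase transition.** For a fixed policy, long horizons and spread-out transitions, one formula gives the learned value at every $\alpha\in(0,1]$. The value is correct to leading order if and only if $\alpha\le\alpha_c$. At $\alpha_c$, the entropy of the averaging weights $\alpha(1-\alpha)^{l-1}$ equals the relative entropy rate of the risk-tilted chain.

3. **Optimal stepsize.** In the same regime and from an optimistic start, accuracy $\varepsilon/(1-\gamma)$ takes
$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\alpha_c(1-\gamma)}$$
iterations under the best schedule. The constant stepsize $\alpha_c$ attains this count.

All results concern synchronous sampling. In items 2 and 3 the impossibility statements extend to control, but we prove the matching guarantees only for a fixed policy.

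**Related work.** The closest work is that of Naskar et al. (2026), whose constants are exponential in the risk parameter times the horizon on every MDP. Such dependence is unavoidable in the worst case (Mortensen and Talebi 2025), and Bahrami et al. (2026) match the worst-case exponent with a model-based method. Our results are instance-dependent.

Constant stepsizes have been studied for linear recursions (Lakshminarayanan and Szepesvári 2018), gradient methods (Dieuleveut et al. 2020) and risk-neutral Q-learning (Zhang et al. 2024; Zhang and Xie 2024, 2026). The nonlinear results describe the bias as $\alpha\to0$ on a fixed problem, so they cannot detect a transition at a positive stepsize.

The transition is of the freezing type known for multiplicative cascades and polymers on trees (Kahane and Peyrière 1976; Derrida and Spohn 1988). We borrow the fractional-moment and truncated second-moment methods from that literature. Polymers on complete graphs, a related finite model, are studied by Comets et al. (2019). Our stepsize comparison is akin to the jump-rate comparison of Junk (2020), and our entropy threshold to the importance-sampling threshold of Chatterjee and Diaconis (2018).

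## 2 Review: Discounted Exponential Utility

Take a finite MDP with $S$ states, $A$ actions, kernel $P$, rewards $|r|\le R$ and discount $\gamma\in(0,1)$. Fix a risk parameter $\theta>0$ and put $c:=e^{-\theta r/\gamma}$. The direct criterion of a stationary policy $\pi$ is
$$X_\pi(s,a):=\mathbb E_\pi\Big[\prod_{j\ge0}c(s_j,a_j)^{\gamma^j}\,\Big|\,(s_0,a_0)=(s,a)\Big].$$
The optimal surrogate $x^*$ is the fixed point of
$$F(x)(s,a):=c(s,a)\sum_{s'}P(s'|s,a)\big[\min_{a'}x(s',a')\big]^\gamma .$$
This operator is monotone, homogeneous of degree $\gamma$, and a $\gamma$-contraction for $d(x,x'):=\|\ln x-\ln x'\|_\infty$ (Thoppe et al. 2026). In reward units, the surrogate is $Q^*:=-\frac\gamma\theta\ln x^*$.

The *fixed-policy case* is $A=1$, and there we omit the action. It covers any stationary $\pi$ if we take state-action pairs as states. Then $x^*$ is the surrogate value of $\pi$.

For a positive random variable $Y$ and $p\le1$, write $\|Y\|_p:=(\mathbb EY^p)^{1/p}$, with $\|Y\|_0:=e^{\mathbb E\ln Y}$. These means are nondecreasing in $p$. They satisfy the reverse Minkowski inequality $\|Y+Y'\|_p\ge\|Y\|_p+\|Y'\|_p$.

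## 3 The One-timescale Algorithm at a Constant Stepsize

Let $\xi_n(s,a)\sim P(\cdot|s,a)$ be independent over $n\in\mathbb Z$ and $(s,a)$. The synchronous update is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\widehat F_{n+1}(x_n),\qquad \widehat F_n(x)(s,a):=c(s,a)\big[\min_{a'}x(\xi_n(s,a),a')\big]^\gamma. \tag{1}$$
Put $Q_n:=-\frac\gamma\theta\ln x_n$ and $\bar x_N:=\frac1N\sum_{n<N}x_n$. With $\kappa:=\exp\frac{2\theta R}{\gamma(1-\gamma)}$, the update preserves $\mathcal K:=[\kappa^{-1/2},\kappa^{1/2}]^{SA}$. We always start in $\mathcal K$.

Unless stated otherwise, $\alpha_n\equiv\alpha\in(0,1]$. A target computed $l\ge1$ iterations ago then has weight $w_l:=\alpha(1-\alpha)^{l-1}$. These weights enter our results through
$$\Psi(t):=\ln\sum_{l\ge1}w_l^t=\ln\frac{\alpha^t}{1-(1-\alpha)^t}$$
and through their entropy
$$H(\alpha):=\ln\frac1\alpha+\frac{1-\alpha}{\alpha}\ln\frac1{1-\alpha}.$$
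The function $H$ decreases strictly from $\infty$ to $0$ on $(0,1]$.

## 4 Main Results

### 4.1 Stationary behavior: Every MDP

**Theorem 4.1 (Interpolation).** *The following hold for every MDP.*

*(a) The recursion (1) has a unique invariant law on $\mathcal K$. Let $Y=Y^{(\alpha)}$ have this law. There is a stationary solution $(Y_n)_{n\in\mathbb Z}$, with $Y_n$ a function of $(\xi_j)_{j\le n}$, such that on every sample path*
$$d(x_n,Y_n)\le\kappa\Big(\frac{1+\gamma}2\Big)^{\lfloor n/L\rfloor},\qquad L:=\Big\lceil\frac{\ln 2\kappa}{\alpha}\Big\rceil .$$
*Moreover, $\bar x_N\to\mathbb EY$ almost surely.*

*(b) If $f:\mathcal K\to\mathbb R$ is continuous, nondecreasing and concave, then $\mathbb Ef(Y^{(\alpha)})$ is continuous and nonincreasing in $\alpha$.*

*(c) As $\alpha\to0$, $Y^{(\alpha)}\to x^*$ in $L^1$. For a fixed policy, $\mathbb EY^{(1)}=X_\pi$, and $-\frac\gamma\theta\mathbb E\ln Y^{(1)}$ is the risk-neutral value.*

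Thus the bias of the averaged iterate always points toward the direct criterion. To quantify the error, let
$$W_{s,a}:=\frac{\widehat F_1(x^*)(s,a)}{x^*(s,a)},\qquad M:=\max_{s,a}\mathbb EW_{s,a}^2 .$$
Since $\mathbb EW_{s,a}=1$, we have $1\le M\le1/p_{\min}$ for every $\theta$, where $p_{\min}$ is the smallest positive transition probability.

**Theorem 4.2 (Stationary Error).** *For every MDP, every $(s,a)$ and every $t\in(0,1]$,*
$$\mathbb E\Big|\frac{Y(s,a)}{x^*(s,a)}-1\Big|\le\frac{12+8\ln A}{1-\gamma}\sqrt{\alpha M}, \tag{2}$$
$$\mathbb E\,Y(s,a)^t\le e^{\Psi(t)/(1-\gamma)}\,x^*_{t\theta}(s,a), \tag{3}$$
*where $x^*_{t\theta}$ is the optimal surrogate at risk parameter $t\theta$.*

**Remark (Polynomial Constants).** For a run of length $N$, take $\alpha$ to be a large constant times $\ln(2\kappa)\ln(\kappa N)/((1-\gamma)N)$. Theorem 4.1(a) and (2) give relative error $\widetilde{\mathcal O}(1/\sqrt N)$ in each coordinate. The constant is polynomial in $\theta R$, $1/(1-\gamma)$, $M$ and $\ln A$. By comparison, the one-point contraction factor of Naskar et al. (2026) is at least $1-\kappa^{-\gamma}$ on every MDP.

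### 4.2 Long horizons: A phase transition

Fix $\theta$ and $R$, and consider a sequence of fixed-policy instances, indexed by $i$, with $\gamma_i\to1$. We suppress the index. Unlabelled limits and $o(1)$ terms refer to $i\to\infty$ and are uniform in the state. Along a trajectory, write $G_k:=-\theta\sum_{j<k}r(s_j)$.

**Assumption 1 (Common Growth Rate).** There is a differentiable $\Lambda:\mathbb R\to\mathbb R$ such that, for every $t$,
$$\lim_{k\to\infty}\limsup_{i\to\infty}\max_s\Big|\frac1k\ln\mathbb E_se^{tG_k}-\Lambda(t)\Big|=0 .$$

**Assumption 2 (Spread-out Transitions).** $\eta:=\max_{s,s'}P(s'|s)\to0$.

No relation between $\eta$ and $1-\gamma$ is required. Assumption 1 holds for any fixed irreducible chain, with $e^{\Lambda(t)}$ the Perron root of $\operatorname{diag}(e^{-t\theta r})P$. Both assumptions hold if the state of such a chain also carries an irrelevant label, redrawn uniformly from $\{1,\dots,i\}$ at each step.

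The function $\Lambda$ is convex and $\theta R$-Lipschitz, and $\Lambda(0)=0$. Its approximants are also $\theta R$-Lipschitz, so the convergence in Assumption 1 is uniform on compact sets of $t$. The target value satisfies
$$(1-\gamma)\ln x^*(s)\to\Lambda(1) \tag{4}$$
by Lemma E.1. Define
$$\varphi:=\Lambda+\Psi,\qquad v(u):=\inf\Big\{\frac{\varphi(t)}t:\ u\le t\le1,\ t>0\Big\},\quad u\in[0,1].$$

**Theorem 4.3 (The Learned Value).** *Let $\alpha\in(0,1]$ and $p\in[0,1]$. Under Assumptions 1 and 2,*
$$(1-\gamma)\ln\|Y(s)\|_p\to\int_0^1v(pu)\,du, \tag{5}$$
*and $(1-\gamma)\ln Y(s)\to v(0)$ in $L^1$. Under Assumption 1 alone, the integral bounds the limit superior in (5).*

Put $D:=\Lambda'(1)-\Lambda(1)\ge0$. For a fixed irreducible chain, $D$ is the relative entropy rate of the exponentially tilted chain with respect to $P$. Define the **critical stepsize** $\alpha_c\in(0,1]$ by
$$H(\alpha_c)=D. \tag{6}$$
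The second term of $H$ lies in $[0,1]$, so $e^{-D}\le\alpha_c\le e^{1-D}$.

**Corollary 4.4 (Phase Transition).** *Suppose Assumptions 1 and 2 hold and $D>0$. The normalized logarithms of the stationary iterate and of the Polyak–Ruppert limit converge as follows.*

| Stepsize | $(1-\gamma)\ln Y(s)$ | $(1-\gamma)\ln\mathbb EY(s)$ |
|---|---|---|
| $\alpha\le\alpha_c$ | $\Lambda(1)$ (surrogate) | $\Lambda(1)$ (surrogate) |
| $\alpha_c<\alpha<1$ | $v(0)<\Lambda(1)$ | $\int_0^1v(u)\,du<\Lambda(1)$ |
| $\alpha=1$ | $\Lambda'(0)$ (risk-neutral) | $\int_0^1\Lambda(u)\,du/u$ (direct) |

**Remark (A Parameter-Free Choice).** Since $D\le2\theta R$, the stepsize $e^{-2\theta R}$ never exceeds $\alpha_c$. It depends on neither the horizon nor the kernel.

Assumption 2 cannot be dropped from the first row of the table. Appendix C.4 gives a two-state counterexample.

### 4.3 Convergence rates: The optimal stepsize

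We now start from the optimistic value $Q_0\equiv R/(1-\gamma)$. By (4), the normalized initial error $(1-\gamma)(Q_0-Q^*)$ tends to $\Delta_0:=R+\Lambda(1)/\theta$. Fix $\tau>0$ and let $N:=\lfloor\tau/(1-\gamma)\rfloor$. By monotonicity and homogeneity of $F$, exact value iteration reduces the normalized error to $\Delta_0e^{-\tau}+o(1)$ in $N$ steps.

**Theorem 4.5 (The Critical Stepsize Is Optimal).** *Suppose Assumption 1 holds, $D>0$ and $(1-\gamma)\ln S\to0$.*

*(a) If Assumption 2 holds and $\alpha_n\equiv\alpha\le\alpha_c$, then for every $\varepsilon>0$, with probability tending to one,*
$$(1-\gamma)\|Q_N-Q^*\|_\infty\le\Delta_0e^{-\alpha\tau}+\varepsilon .$$

*(b) For every $\beta>\alpha_c$ there is $c_\beta>0$, independent of $\tau$, with the following property. For any deterministic stepsizes $\alpha_n\in[0,1]$, which may depend on the instance, with probability tending to one,*
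$$(1-\gamma)\min_{n\le N}\min_s\big(Q_n(s)-Q^*(s)\big)\ge c_\beta e^{-\beta\tau}.$$

The bound in (b) holds for all iterates at once, so it also holds for any weighted average of them. Letting $i\to\infty$ first and the target accuracy tend to zero afterwards gives the iteration count stated in the introduction.

**Remark (Control).** Let $\pi$ be a deterministic policy that is optimal for the surrogate. By induction, $x_n(s,\pi(s))$ is at most the fixed-policy iterate driven by the same samples. So if the chain of $\pi$ satisfies their hypotheses, the upper bound in Theorem 4.3 and Theorem 4.5(b) apply to these coordinates of the control algorithm.

## 5 Proof Outlines

We outline the long-horizon arguments here. The appendices contain complete proofs.

### 5.1 Proof of Theorem 4.3

Unrolling (1) for a fixed policy gives
$$Y_n(s)=c(s)\sum_{l\ge1}w_l\,Y_{n-l}\big(\xi_{n+1-l}(s)\big)^\gamma. \tag{7}$$
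The upper bound follows by raising (7) to a power $t\le1$ and using subadditivity. Each step multiplies the exponent by $\gamma$, which produces the integral in (5).

For the lower bound we substitute (7) into itself $k$ times. A sequence of lags $l=(l_1,\dots,l_k)$, with partial sums $n_j$, determines the path
$$s_0=s,\qquad s_j=\xi_{1-n_j}(s_{j-1}).$$
Each such path is a trajectory of $P$, because it reads samples at distinct times. Let $G_k(l)$ be the value of $G_k$ along it, and define
$$Z_{k,\ell}(s):=\alpha^k(1-\alpha)^{\ell-k}\sum_{l_1+\dots+l_k=\ell}e^{G_k(l)}.$$
This is a polymer partition function, and it does not involve $\gamma$.

**Lemma 5.1.** *Let $(y_n)$ be the stationary solution or a constant-stepsize run from a deterministic start. For $k\le\ell$ and $p\le1$,*
$$\min_s\ln\|y_{n+\ell}(s)\|_p\ge\min_s\ln\|Z_{k,\ell}(s)\|_p-\frac{1-\gamma}\gamma k^2\theta R+\gamma^k\min_s\ln\|y_n(s)\|_{\gamma^kp}.$$

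It therefore suffices to study blocks of fixed size. Inside such a block, Assumption 2 makes paths nearly independent once they separate. For $\alpha<1$ and $t\in(0,1]$, put
$$\mu_t:=1-(1-\alpha)^t,\qquad I(t):=t\Lambda'(t)-\Lambda(t),\qquad \Sigma(t):=H(\mu_t)-I(t).$$
Here $H(\mu_t)$ is the growth rate of the number of paths with mean lag $1/\mu_t$. The quantity $I(t)$ is the large-deviation cost of one path having $G_k\approx k\Lambda'(t)$.

**Lemma 5.2.** *Suppose Assumptions 1 and 2 hold. Let $\alpha<1$, $t\in(0,1]$ and $\varepsilon>0$. There are $k\le\ell$ with $|k/\ell-\mu_t|\le\varepsilon$ such that, for all large $i$ and all $s$:*

*(a) if $\Sigma(t)>0$, then $\ln\|Z_{k,\ell}(s)\|_0\ge k(\varphi'(t)+\Sigma(t)-\varepsilon)$;*

*(b) if $\Sigma(t)\le0$, then $\ln\|Z_{k,\ell}(s)\|_t\ge k(\varphi(t)/t-\varepsilon)$.*

Chaining blocks with Lemma 5.1 then matches the upper bound.

### 5.2 Proof of Theorem 4.5

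Part (a) chains the same blocks forward from the initial point. Each block takes $\ell$ iterations and shrinks the error by $\gamma^k$, where $k/\ell\approx\alpha$. Part (b) tracks a fractional moment whose exponent is tuned to the current error. Hölder's inequality bounds its growth for all stepsizes at once.

## 6 Conclusions and Future Work

The stepsize of the one-timescale algorithm determines which risk criterion it learns. For policy evaluation on large problems, the entropy balance (6) identifies both the largest stepsize that learns the surrogate and the fastest one.

We leave open the corresponding results for a single Markovian trajectory and for the two-timescale method. The exact learned value under control is also open, since the minimum over actions adds a bias of its own.

## A Proof of Theorem 4.1

**Part (a).** Let $(x_n)$ and $(x'_n)$ be runs in $\mathcal K$ driven by the same samples. Let $\lambda_n$ be the least $\lambda\ge1$ with $x_n\le\lambda x_n'$. Each $\widehat F_n$ is monotone and $\gamma$-homogeneous, so $\lambda_n$ is nonincreasing. Unrolling $L$ steps gives
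$$x_{n+L}\le\lambda_n(1-\alpha)^Lx'_n+\lambda_n^\gamma\big(x'_{n+L}-(1-\alpha)^Lx'_n\big).$$
The choice of $L$ ensures $(1-\alpha)^Lx_n'\le x'_{n+L}/2$. Hence $\lambda_{n+L}\le(\lambda_n+\lambda_n^\gamma)/2$, and so
$$\lambda_{n+L}-1\le\frac{1+\gamma}2(\lambda_n-1).$$
Since $\lambda_0\le\kappa$, symmetry yields the stated bound for $d(x_n,x'_n)$.

Runs started at times $-m$ therefore converge as $m\to\infty$, to a limit that does not depend on the starting points. The limit $(Y_n)$ is a stationary solution, and its marginal is the only invariant law. It is ergodic, being a shift-equivariant function of an i.i.d. sequence. Birkhoff's theorem now gives $\bar x_N\to\mathbb EY$.

**Part (b).** Let $T_\alpha f(x):=\mathbb Ef((1-\alpha)x+\alpha\widehat F_1(x))$, and let $\nu_\alpha$ be the invariant law. Every coordinate of $\widehat F_1$ is nondecreasing and concave. Thus $T_\alpha$ preserves the class of continuous nondecreasing concave functions.

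Let $\alpha=q\beta$ with $0<q\le1$ and $\beta\le1$. An $\alpha$-step from $x$ is the convex combination, with weights $1-q$ and $q$, of $x$ and the $\beta$-step from $x$. Hence
$$T_\alpha f\ge(1-q)f+qT_\beta f .$$
Integrating against $\nu_\alpha$ and cancelling gives $\nu_\alpha f\ge\nu_\alpha T_\beta f$. Applying this repeatedly, $\nu_\alpha f\ge\nu_\alpha T_\beta^nf\to\nu_\beta f$.

Continuity holds because $T_\alpha^nf(x)$ is continuous in $\alpha$ and, by (a), converges to $\nu_\alpha f$ locally uniformly on $(0,1]$.

**Part (c).** The first claim follows from (2). For $\alpha=1$ and a fixed policy, iterating (1) gives $Y_0(s)=\prod_{j\ge0}c(s_j)^{\gamma^j}$, where $s_0=s$ and $s_{j+1}=\xi_{-j}(s_j)$. This path is a trajectory of $P$, which proves the other two claims. ∎

## B Proof of Theorem 4.2

**Proof of (3).** We have $Y_0=\sum_lw_l\widehat F_{1-l}(Y_{-l})$, and $\xi_{1-l}$ is independent of $Y_{-l}$. Put $y:=\mathbb EY^t$. Subadditivity of $u\mapsto u^t$ and Jensen's inequality give $y\le e^{\Psi(t)}F_{t\theta}(y)$, where $F_{t\theta}$ is $F$ at risk parameter $t\theta$. The map on the right is a monotone contraction with fixed point $e^{\Psi(t)/(1-\gamma)}x^*_{t\theta}$. Iterating it proves (3).

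**Proof of (2).** Let $\rho_n:=Y_n/x^*$ coordinatewise, and write $\rho=\rho_0$. The case $t=1$ of (3) gives $\mathbb E\rho\le1$. So the left side of (2) is at most $2$, and we may assume $\delta:=\sqrt{\alpha M}\le1/4$. Set
$$q:=\frac1{4\delta}\ge1,\qquad m:=\min_{s,a}\|\rho(s,a)\|_{-q}\le1 .$$
With $s'=\xi_1(s,a)$, the update gives
$$\rho_1(s,a)\ge(1-\alpha)\rho(s,a)+\alpha W_{s,a}\big[\min_{a'}\rho(s',a')\big]^\gamma .$$
For each fixed $s'$, we have $\mathbb E\max_{a'}\rho(s',a')^{-q}\le Am^{-q}$. Condition on $s'$ and apply the reverse Minkowski and Jensen inequalities. At a pair attaining $m$, stationarity then yields
$$1\le\mathbb E(1-\alpha+\alpha\lambda W_{s,a})^{-q},\qquad\lambda:=A^{-\gamma/q}m^{\gamma-1}. \tag{8}$$

We claim that $\lambda<1+2\delta$. Let $U:=(1+2\delta)W_{s,a}-1\ge-1$, so that $\mathbb EU=2\delta$ and $\mathbb EU^2<4M$. Since $(q+2)\alpha\le3q\delta^2\le1/2$, we have $(1-\alpha)^{-q-2}\le2$. Taylor's theorem gives
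$$\mathbb E(1+\alpha U)^{-q}\le1-q\alpha\big(2\delta-(q+1)\alpha\,\mathbb EU^2\big)<1 .$$
The right side of (8) decreases in $\lambda$, which proves the claim. It follows that
$$-\ln m\le\frac{(2+4\ln A)\delta}{1-\gamma}.$$

In each coordinate, Markov's inequality gives $\mathbb P(\ln\rho<\ln m-y)\le e^{-qy}$. Using $\mathbb E\rho\le1$ once more,
$$\mathbb E|\rho-1|\le2\,\mathbb E(1-\rho)_+\le2\,\mathbb E(-\ln\rho)_+\le2(-\ln m+4\delta).$$
This implies (2). ∎

## C Proof of Theorem 4.3

### C.1 The upper bound

First let $\alpha<1$, and let $t_c$ be as in Lemma E.2. By (7), subadditivity and independence,
$$\mathbb EY(s)^t\le e^{\Psi(t)}c(s)^t\sum_{s'}P(s'|s)\,\mathbb EY(s')^{\gamma t},\qquad 0<t\le1.$$
Applying this $k$ times gives
$$\mathbb EY(s)^t\le e^{\sum_{j<k}\Psi(\gamma^jt)}\;\mathbb E_s\Big[\prod_{j<k}c(s_j)^{\gamma^jt}\Big]\max_{s'}\mathbb EY(s')^{\gamma^kt}. \tag{9}$$
For fixed $k$, the first two factors multiply to $e^{k\Psi(t)+o(1)}\mathbb E_se^{tG_k}$, uniformly in $t\in[t_c,1]$.

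Let $f(u):=(1-\gamma)\max_s\ln\|Y(s)\|_{\max(u,t_c)}$. Given $\varepsilon>0$, choose $k$ large using Assumption 1, and apply (9) with $t=\max(u,t_c)$. Note that $\gamma^kt\le\max(\gamma^ku,t_c)$ and $k(1-\gamma)/(1-\gamma^k)\to1$. For all large $i$ and all $u\in[0,1]$, we get
$$f(u)\le(1-\gamma^k)(v(u)+\varepsilon)+\gamma^kf(\gamma^ku).$$
Lemma E.3 now gives the upper bound in (5).

For $\alpha=1$, Theorem 4.1(b) gives $\|Y^{(1)}(s)\|_p\le\|Y^{(\alpha')}(s)\|_p$ for all $\alpha'<1$. As $\alpha'\uparrow1$, the nonnegative function $\Psi$ tends to zero pointwise. So $v$ converges pointwise to its version at stepsize $1$, while staying in $[\Lambda'(0),\Lambda(1)]$. Dominated convergence finishes this case.

### C.2 The block estimates

**Proof of Lemma 5.1.** Shift time so that $n+\ell=0$. For a finite run, (7) holds with "$\ge$" when the sum is restricted to the available lags. The weights sum to at most one, so concavity gives $(\sum_lw_lu_l)^{\gamma^j}\ge\sum_lw_lu_l^{\gamma^j}$. Substituting $k$ times and keeping only the terms of total lag $\ell$, we obtain
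$$y_0(s)\ge\alpha^k(1-\alpha)^{\ell-k}\sum_{l_1+\dots+l_k=\ell}\Big[\prod_{j<k}c(s_j)^{\gamma^j}\Big]\,y_{-\ell}(s_k)^{\gamma^k}.$$
The logarithm of the bracket is within $k^2\theta R(1-\gamma)/\gamma$ of $G_k(l)$. The paths depend only on $\xi_{1-\ell},\dots,\xi_0$, which are independent of $y_{-\ell}$. Apply the reverse Minkowski inequality conditionally on these samples, using $\|y^{\gamma^k}\|_p=\|y\|_{\gamma^kp}^{\gamma^k}$. Then take the $p$-mean over the samples. ∎

**Proof of Lemma 5.2.** Write $I=I(t)$ and $\Sigma=\Sigma(t)$. It suffices to prove the bounds for small $\varepsilon$, with $\varepsilon$ replaced by a constant multiple of itself.

*Step 1: One trajectory.* This step is the usual Gärtner–Ellis tilting argument. Choose $\delta>0$ with
$$\Lambda(t\pm\delta)\le\Lambda(t)\pm\delta\Lambda'(t)+\delta\varepsilon/2 .$$
Take $m$ large, and then $i$ large. For every $s$, Assumption 1 gives
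$$\mathbb E_s\big[e^{tG_m};\,|G_m-m\Lambda'(t)|>m\varepsilon\big]\le\sum_\pm e^{-m\delta\varepsilon\mp m\delta\Lambda'(t)}\,\mathbb E_se^{(t\pm\delta)G_m}\le\tfrac12\mathbb E_se^{tG_m}.$$
The complementary event thus contributes at least $e^{m(\Lambda(t)-\varepsilon)}$ to $\mathbb E_se^{tG_m}$. On that event, $e^{tG_m}\le e^{m(t\Lambda'(t)+\varepsilon)}$. Therefore
$$\zeta(s):=\mathbb P_s\big(G_m\ge m(\Lambda'(t)-\varepsilon)\big)\ge\sigma:=e^{-m(I+2\varepsilon)}.$$

Let $\ell_m:=\lceil m/\mu_t\rceil$. There are $B:=\binom{\ell_m-1}{m-1}$ sequences of $m$ lags with sum $\ell_m$. By Stirling's formula and (12), we may fix $m$ so large that $B\ge2$, $|m/\ell_m-\mu_t|\le\varepsilon$, and
$$\Sigma-3\varepsilon\le\tfrac1m\ln(B\sigma)\le\Sigma-\varepsilon,\qquad\alpha^m(1-\alpha)^{\ell_m-m}\ge e^{m(\Psi'(t)-\varepsilon)}.$$

*Step 2: Good paths.* For a large integer $b$, put $J:=b^2$, $k:=(b+J)m$ and $\ell:=(b+J)\ell_m$. Divide the lags into consecutive groups of $m$, numbered $g=0,\dots,b+J-1$. Let $\mathcal L$ consist of the $B^{b+J}$ sequences in which every group sums to $\ell_m$.

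Say that group $g$ *succeeds* if $-\theta\sum_{j=gm}^{gm+m-1}r(s_j)\ge m(\Lambda'(t)-\varepsilon)$. Call $l\in\mathcal L$ *good* if all groups $g\ge b$ succeed. For large $b$, each good path contributes at least $e^{k(\varphi'(t)-3\varepsilon)}$ to $Z:=Z_{k,\ell}(s)$. Also, $Z\ge e^{-Ck}$ always, with $C$ independent of $b$ and $i$. Define
$$V_l:=\prod_{g=b}^{b+J-1}\frac{\mathbf 1\{g\text{ succeeds}\}}{\zeta(s_{gm})},\qquad U:=\frac1{|\mathcal L|}\sum_{l\in\mathcal L}V_l .$$
The Markov property gives $\mathbb EU=1$. Since $V_l\le\sigma^{-J}$, there are at least $(B\sigma)^JU$ good paths.

*Step 3: Two paths.* Let $l\ne l'$ first differ at index $j_0$. Their paths share $s_0,\dots,s_{j_0-1}$. Compare them with an *ideal* pair of trajectories, which share these states and are conditionally independent afterwards.

The two laws agree on all outcomes in which the paths read distinct sample entries from step $j_0$ on. Reading the same entry requires $n_j=n'_{j'}$ and $s_{j-1}=s'_{j'-1}$ for some $j,j'\ge j_0$. Since $n_{j_0}\ne n'_{j_0}$, one of the two indices exceeds $j_0$, say $j$. In the ideal pair, given the other path and its own past, $s_{j-1}$ has law $P(\cdot|s_{j-2})$. So each such coincidence has probability at most $\eta$. The two laws are therefore within $k^2\eta$ in total variation.

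Suppose the first differing lag lies in group $g$. Given both ideal paths up to index $(g+1)m$, the product of all later factors of $V_lV_{l'}$ has conditional mean one. Hence the ideal expectation of $V_lV_{l'}$ equals $1$ if $g<b$. If $g=b+d$, it is at most $\sigma^{-d-1}$, because each of the $d+1$ remaining factors of $V_{l'}$ is at most $1/\sigma$.

A fraction $B^{-g}$ of all pairs agree on their first $g$ groups. Counting the diagonal as $d=J$, we conclude that
$$\mathbb EU^2\le1+\frac{B^{-b}}\sigma\sum_{d=0}^J(B\sigma)^{-d}+\sigma^{-2J}k^2\eta. \tag{10}$$
For fixed $b$, the last term tends to zero by Assumption 2.

*Step 4: Conclusion.* Suppose $\Sigma>0$, and take $\varepsilon<\Sigma/3$, so that $B\sigma\ge1$. By (10),
$$\operatorname{Var}U\le(b^2+1)B^{-b}/\sigma+o(1).$$
Taking $b$ and then $i$ large makes $\mathbb P(U<1/2)$ as small as we wish. On $\{U\ge1/2\}$ we have $\ln Z\ge k(\varphi'(t)+\Sigma-7\varepsilon)$. Together with $\ln Z\ge-Ck$, this proves (a).

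Suppose $\Sigma\le0$, so that $B\sigma<1$. For $b$ and then $i$ large, (10) gives $\mathbb EU^2\le3(B\sigma)^{-J}$. By Cauchy–Schwarz,
$$\mathbb P(U>0)\ge1/\mathbb EU^2\ge e^{k(\Sigma-4\varepsilon)}.$$
On this event a good path exists. Hence $\ln\|Z\|_t\ge k(\varphi'(t)+\Sigma/t-7\varepsilon/t)$. By (12), $\varphi'(t)+\Sigma/t=\varphi(t)/t$, which proves (b). ∎

### C.3 The lower bound

We claim that for every $p\in[0,1]$ and $\varepsilon>0$ there are $k\le\ell$ such that, for all large $i$,
$$\min_s\ln\|Z_{k,\ell}(s)\|_p\ge k(v(p)-\varepsilon). \tag{11}$$
There are three cases.

- If $\alpha<1$ and $p\le t_c$, use Lemma 5.2(a) with $t$ slightly below $t_c$, together with Lemma E.2 and $\|Z\|_p\ge\|Z\|_0$.
- If $\alpha<1$ and $p>t_c$, use Lemma 5.2(b) with $t=p$.
- If $\alpha=1$, then $Z_{k,k}=e^{G_k}$. For $p>0$, (11) follows from Assumption 1. For $p=0$, use $\|Z\|_0\ge\|Z\|_{-\delta}$ with $\delta$ small.

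The function $v$ is continuous and $\|Z\|_p$ is nondecreasing in $p$. So finitely many pairs $(k,\ell)$ give (11), with $2\varepsilon$, for all $p\in[0,1]$ at once.

Now let $f(u):=(1-\gamma)\min_s\ln\|Y(s)\|_u$. By Lemma 5.1, for all large $i$ and each $u$, one of these finitely many $k$ satisfies
$$f(u)\ge(1-\gamma^k)(v(u)-3\varepsilon)+\gamma^kf(\gamma^ku).$$
Lemma E.3 completes the proof of (5).

The variables $\Xi:=(1-\gamma)\ln Y(s)$ are uniformly bounded. Markov's inequality and (5) at small $p>0$ give $\mathbb P(\Xi>v(0)+\varepsilon)\to0$ for every $\varepsilon>0$. The case $p=0$ gives $\mathbb E\Xi\to v(0)$. Together these imply $\mathbb E|\Xi-v(0)|\to0$.

This proves Theorem 4.3. Corollary 4.4 follows from Lemma E.2 and Theorem 4.1(c). ∎

### C.4 Assumption 2 cannot be dropped

Take two states, with $e^{-\theta r}$ equal to $1$ and $1/\delta$. Let every transition lead to the second state with probability $\delta$. Assumption 1 holds with $\Lambda(t)=\ln(1-\delta+\delta^{1-t})$. For small $\delta$ we have $D\le\frac12\ln(1/\delta)$, so $\alpha:=\sqrt\delta\le\alpha_c$.

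Put $U_n:=\max_sY_n(s)/c(s)$. Then
$$U_1/U_0\le V\,(1-\alpha+\alpha U_0^{\gamma-1}),$$
where $V=1/\delta$ if either new sample is the second state, and $V=1$ otherwise. Taking expected logarithms and using stationarity,
$$\mathbb EU_0^{\gamma-1}\ge1-2\sqrt\delta\ln(1/\delta).$$
The first row of Corollary 4.4 would force the left side to tend to $1/(2-\delta)$. For small $\delta$ this is impossible.

## D Proof of Theorem 4.5

**Part (a).** Here $t_c=1$. Given $\varepsilon>0$, Lemma 5.2(a) with $t$ near $1$ provides $k$ and $\ell$ with
$$k/\ell\ge\alpha-\varepsilon,\qquad\mathbb E\ln Z_{k,\ell}(s)\ge k(\Lambda(1)-\varepsilon).$$
The variable $\ln Z_{k,\ell}(s)$ is bounded uniformly in $i$ and $s$. By Hoeffding's lemma, some $q>0$ independent of $i$ satisfies $\ln\|Z_{k,\ell}(s)\|_{-q}\ge k(\Lambda(1)-2\varepsilon)$.

Let $f_n:=(1-\gamma)\min_s\ln\|x_n(s)\|_{-q}$, so that $f_n\ge-\theta R/\gamma$ for all $n$. Since $\|\cdot\|_{-\gamma^kq}\ge\|\cdot\|_{-q}$, Lemma 5.1 gives, for large $i$,
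$$f_{n+\ell}\ge(1-\gamma^k)(\Lambda(1)-3\varepsilon)+\gamma^kf_n .$$
As $\gamma^{k\lfloor N/\ell\rfloor}\to e^{-\tau k/\ell}$, it follows that
$$\liminf f_N\ge\Lambda(1)-3\varepsilon-\theta\Delta_0e^{-(\alpha-\varepsilon)\tau}.$$
Markov's inequality and a union bound give
$$\mathbb P\big((1-\gamma)\min_s\ln x_N(s)<f_N-\varepsilon\big)\le Se^{-q\varepsilon/(1-\gamma)}\to0 .$$

In the other direction, $x_0\le x^*$, so Jensen's inequality and induction give $\mathbb Ex_n\le x^*$. Hence
$$\mathbb P\Big((1-\gamma)\max_s\ln\frac{x_N(s)}{x^*(s)}>\varepsilon\Big)\le Se^{-\varepsilon/(1-\gamma)}\to0 .$$
Since $\varepsilon$ is arbitrary, these bounds and (4) prove (a).

**Part (b).** We first note that $\Delta_0>0$. Indeed, $\Lambda(t)+t\theta R\ge0$ for $t\ge0$. Equality at $t=1$ would force $\Lambda'(1)=-\theta R$ and thus $D=0$.

*Step 1: A bound for all stepsizes.* Let $z:=-\ln(1-\alpha_c)/\alpha_c$. By (6), $e^{z-D}=\alpha_c/(1-\alpha_c)$, and so $\ln(1+e^{z-D})=\alpha_cz$. For a small gap $g>0$, put
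$$t:=1-g/z,\qquad \omega:=e^{\Lambda(t)-t(\Lambda(1)-g)}.$$
Hölder's inequality gives
$$(1-\alpha)^t+\alpha^t\omega\le\big(1+\omega^{1/(1-t)}\big)^{1-t}\qquad\text{for all }\alpha\in[0,1].$$
As $g\to0$, we have $(\ln\omega)/(1-t)\to z-D$. So the logarithm of the right side, divided by $tg$, tends to $\alpha_c$.

Fix $\beta'\in(\alpha_c,\beta)$. There is then $g_0\in(0,\theta\Delta_0]$, with $g_0<z$, such that every $g\in(0,g_0]$ admits an $\varepsilon>0$ with
$$(1-\alpha)^t+\alpha^t\omega e^\varepsilon\le e^{t\beta'g}\qquad\text{for all }\alpha\in[0,1].$$

*Step 2: One phase.* Fix such $g$, $t$ and $\varepsilon$. Let $K:=e^{-\Lambda(t)-\varepsilon}\operatorname{diag}(c^t)P$. By Assumption 1, some fixed $k$ satisfies $K^k\mathbf 1\le\mathbf 1$ for all large $i$. Then $h:=\sum_{j<k}K^j\mathbf 1$ satisfies $Kh\le h$ and $1\le h\le C$, with $C$ independent of $i$.

Suppose $(1-\gamma)\ln x_0\le\Lambda(1)-g$ in every coordinate. We claim that
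$$\mathbb Ex_n^t\le y_nh,\qquad y_n:=\exp\Big(\frac{t(\Lambda(1)-g)}{1-\gamma}+nt\beta'g\Big).$$
This holds for $n=0$. Subadditivity, Jensen's inequality, $h^\gamma\le h$ and $y_n^{\gamma-1}\le y_0^{\gamma-1}$ give the inductive step:
$$\mathbb Ex_{n+1}^t\le(1-\alpha_n)^ty_nh+\alpha_n^ty_n^\gamma\operatorname{diag}(c^t)Ph\le\big[(1-\alpha_n)^t+\alpha_n^t\omega e^\varepsilon\big]y_nh\le y_{n+1}h .$$

Fix $\delta\in(0,1/\beta)$ and put $T:=\lceil\delta/(1-\gamma)\rceil$. By Markov's inequality, the event
$$(1-\gamma)\ln x_n(s)\le\Lambda(1)-g(1-\beta\delta)\qquad\text{for all }s\text{ and all }n\le T$$
fails with probability at most
$$CS(T+1)\exp\Big(tg\Big[\beta'T-\frac{\beta\delta}{1-\gamma}\Big]\Big).$$
This tends to zero, uniformly over schedules, because $\beta'<\beta$ and $(1-\gamma)\ln S\to0$.

*Step 3: Chaining phases.* The initial point satisfies the hypothesis of Step 2 with $g=g_0$. Apply Step 2 conditionally to $\lceil\tau/\delta\rceil$ consecutive phases, with gaps $g_0(1-\beta\delta)^j$. For small $\delta$, the final gap is at least $g_0e^{-\beta\tau}/2$. So, with probability tending to one,
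$$(1-\gamma)\ln x_n(s)\le\Lambda(1)-\tfrac12g_0e^{-\beta\tau}\qquad\text{for all }s\text{ and all }n\le N.$$
By (4), part (b) holds with $c_\beta:=g_0/(3\theta)$. ∎

## E Technical Lemmas

**Lemma E.1.** *Assumption 1 implies (4).*

*Proof.* The map $F^k$ is monotone and $\gamma^k$-homogeneous, and it fixes $x^*$. Hence
$$\min_{s'}\ln F^k(\mathbf 1)(s')\le(1-\gamma^k)\ln x^*(s)\le\max_{s'}\ln F^k(\mathbf 1)(s').$$
Let $F_1x:=e^{-\theta r}Px$, which is nonexpansive for $d$. We have
$$d(Fx,F_1x)\le(1-\gamma)(\theta R/\gamma+\|\ln x\|_\infty),\qquad\|\ln F^j(\mathbf 1)\|_\infty\le j\theta R/\gamma.$$
So $\ln F^k(\mathbf 1)(s)=\ln\mathbb E_se^{G_k}+o(1)$ for fixed $k$. Let $i\to\infty$ and then $k\to\infty$. ∎

**Lemma E.2.** *Let $\alpha<1$. Then*
$$\Psi'(t)=\ln\alpha+(1/\mu_t-1)\ln(1-\alpha),\qquad\Sigma(t)=\varphi(t)-t\varphi'(t). \tag{12}$$
*The function $\Sigma$ is continuous and strictly decreasing on $(0,1]$. The number $t_c:=\sup\{t\le1:\Sigma(t)>0\}$ is positive, and it equals $1$ if and only if $\alpha\le\alpha_c$. On $[0,t_c]$, $v$ equals the constant $\varphi(t_c)/t_c=\varphi'(t_c)+\Sigma(t_c)$. On $[t_c,1]$, $v(u)=\varphi(u)/u$, which increases strictly to $\Lambda(1)$.*

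*For $\alpha=1$, we have $v(u)=\Lambda(u)/u$ for $u>0$, and $v(0)=\Lambda'(0)$.*

*Proof.* The normalized weights $w_l^te^{-\Psi(t)}$ form a geometric law with parameter $\mu_t$. Under this law the mean of $\ln w_l$ is $\Psi'(t)$, and the entropy is $\Psi(t)-t\Psi'(t)=H(\mu_t)$. This gives (12).

The function $H(\mu_t)$ decreases strictly from $\infty$. The function $I$ is continuous and nondecreasing on $[0,1]$, because $\Lambda$ is convex and differentiable. The remaining claims for $\alpha<1$ follow from
$$\Big(\frac{\varphi(t)}t\Big)'=-\frac{\Sigma(t)}{t^2},\qquad\Sigma(1)=H(\alpha)-D,$$
and the fact that either $t_c=1$ or $\Sigma(t_c)=0$. For $\alpha=1$, $\Psi\equiv0$ and $\Lambda(t)/t$ is nondecreasing. ∎

**Lemma E.3.** *Let $f_i:[0,1]\to\mathbb R$ be bounded, let $g$ be continuous on $[0,1]$, and let $k_0$ be fixed. Suppose that for all large $i$ and each $u$, some $1\le k\le k_0$ satisfies*
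$$f_i(u)\ge(1-\gamma_i^k)g(u)+\gamma_i^kf_i(\gamma_i^ku).$$
*Then $\liminf_if_i(p)\ge\int_0^1g(pu)\,du$ for every $p\in[0,1]$. The same holds with the inequalities reversed and $\limsup$ in place of $\liminf$.*

*Proof.* Iterating from $p$ gives $f_i(p)\ge\sum_{j\ge0}(u_j-u_{j+1})g(pu_j)$, where $1=u_0>u_1>\cdots$ tends to $0$. This is a Riemann sum with mesh at most $k_0(1-\gamma_i)\to0$. Changing signs gives the reversed statement. ∎
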